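# A classification of memoryless node noise for cleaning and querying data-trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic unclean data-graph is a noisy observation of an unknown clean data-graph. Finding the most likely clean graph and computing the probability of a query are hard in general. It was left open which noise models make these problems easy, and whether trees help. We answer both questions when the edges are known and the data values are corrupted independently through a *channel* $K$, an explicitly given matrix.

Group the clean values that have equal rows in $K$, let $m_1,\dots,m_t$ be the sizes of the groups, and put $s(K)=\prod_i(1+m_i)$. For fixed Reg-GXPath constraints and queries, we solve both problems in time polynomial in the input size and $s(K)$, on trees and on all graphs of bounded clique-width. Conversely, there is one fixed expression such that, for *every* channel with some ambiguous observation, the two problems on directed paths solve SAT and #SAT with $\frac12\log_2 s(K)$ variables. Under a non-uniform Exponential Time Hypothesis, this gives a dichotomy for arbitrary classes of channels. Without data-equality tests, every channel is tractable on bounded clique-width.

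## 1 Introduction

Graph databases keep information both in their edges and in the values stored at their nodes. The values are often less reliable than the edges: names are mistyped, identifiers are withheld, and codes are replaced by broader categories. Languages such as Reg-GXPath [17] compare the values at the ends of two paths, so one wrong value can change an answer far away.

Abriola, Cifuentes, Martínez, Pardal and Pin [1] model this situation with *probabilistic unclean data-graphs* (PUDGs), following the relational framework of De Sa et al. [11]. A clean graph is drawn from a prior and then distorted by a realization model. *Data cleaning* asks for the most likely clean graph, and *probabilistic query answering* (PQA) asks for the posterior probability of a query.

They prove both problems hard. Their tractable cases rely on a constant number of errors, on cardinality constraints that reduce to matching, or on positive expressions evaluated at one node. They close by asking for non-trivial realization models that make the problems easy, and whether data-trees lower the complexity.

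The usual automata methods do not settle these questions. Even on a path, equalities between values can connect the nodes in an arbitrary pattern, and that pattern is now unknown.

In this work we classify all realization models that corrupt node values independently through a common channel $K$. Their complexity on trees is governed by one number, the *index* $s(K)$, which is small when many clean values are interchangeable. Expressions are fixed throughout, while the graph and the channel form the input. Our contributions are the following:

- **An algorithm.** On bounded clique-width, data cleaning and exact PQA take time polynomial in the input size and $s(K)$. This holds for full Reg-GXPath, with hard and soft constraints and any number of errors (Theorems 7 and 10).

- **A lower bound for each individual channel.** Suppose that some observation has two possible clean values. Then, for one fixed expression and on directed paths, data cleaning solves SAT and PQA solves #SAT with $\frac12\log_2 s(K)$ variables (Theorems 9 and 11). Nothing else is assumed about $K$.

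- **A dichotomy.** Under a non-uniform Exponential Time Hypothesis, a class of channels is tractable on data-trees for all fixed expressions exactly when its noisy members have index polynomial in their size (Theorem 13). In particular, neither low rank nor a small error probability suffices.

- **Further tractable cases.** On bounded clique-width, every channel is tractable for expressions without tests $\langle\alpha=\beta\rangle$. The Isomorphic-repair problem of [1] is polynomial on these graphs for every fixed expression (Section 7).

Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 treat data cleaning and PQA, and Section 6 derives the dichotomy. Section 7 presents the further tractable cases, and Section 8 lists what remains open.

## 2 Related Work

Monadic second-order (MSO) queries can be evaluated in polynomial time on probabilistic trees with local uncertainty [8] and on probabilistic instances of bounded treewidth [2]. These results either exclude joins on values or count the values as part of the structure whose width is bounded. Joins on values already cause #P-hardness in probabilistic XML [15]. For incomplete relational databases, Arenas, Barceló and Monet [3] show that the complexity of counting depends on whether all nulls share a domain. These works classify queries or instances, whereas we classify noise models.

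Symmetry is a known source of tractable inference. Niepert and Van den Broeck [18] derive algorithms from partial exchangeability, and Kůla et al. [16] handle two-variable logic with evidence of bounded treewidth. Our lower bounds show that, in the present setting, symmetry among values is also necessary. Low rank, which helps for permanents [4] and for lifted inference (see [16]), cannot replace it.

Our algorithm stores how many values are in each state of an automaton. This idea comes from coloring algorithms for bounded clique-width [21], and it underlies Rao's theorem on MSO partitioning [19] and the b-coloring algorithm of [13]. In MSO partitioning, each class is tested separately. We also need conditions in which each node inspects all classes.

Bojańczyk and Lasota [6] remove such conditions from XPath on trees by a translation into nondeterministic class automata. Combined with Rao's technique, their theorem would decide Isomorphic-repair on trees. It does not directly give probabilities, since one data-tree may have many accepting runs. We use a uniquely determined run instead.

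Our reductions use von Neumann's fair coin [20], the rearrangement inequality and polynomial interpolation. The treatment of inequality tests adapts the bounded summaries of value sets used by Bojańczyk and Parys [7] for XPath evaluation.

## 3 Definitions

Fix a finite set $\Sigma_e$ of edge labels. A **data-graph** is a triple $(V,L,D)$, where $L:V\times V\to\mathcal P(\Sigma_e)$ gives the edges and $D$ assigns a data value to each node. Its **skeleton** is $(V,L)$. It is a **data-path** if its nodes can be listed so that $L(v,w)\neq\emptyset$ exactly when $w$ immediately follows $v$. Skeletons of bounded treewidth, including paths and trees, have bounded clique-width [9].

The path and node expressions of Reg-GXPath are

$$\alpha,\beta::=\epsilon\mid\_\mid{\downarrow_a}\mid{\downarrow_a^-}\mid[\varphi]\mid\alpha\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^*\mid\overline\alpha\mid\alpha^{i,j},$$

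$$\varphi,\psi::=\neg\varphi\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid\langle\alpha\rangle\mid c^{=}\mid c^{\neq}\mid\langle\alpha=\beta\rangle\mid\langle\alpha\neq\beta\rangle .$$

Path expressions denote binary relations in the usual way [1, 17]. The tests $c^=$ and $c^{\neq}$ compare the current value with a constant. The expression $\langle\alpha\rangle$ holds at $v$ if $\alpha$ leads from $v$ to some node. The expression $\langle\alpha=\beta\rangle$ holds at $v$ if $\alpha$ and $\beta$ lead from $v$ to nodes with equal values, and $\langle\alpha\neq\beta\rangle$ holds if they lead to nodes with different values.

**Definition 1 (Channel).** A **channel** is a nonnegative rational matrix $K$ with no zero row or column. Its rows are indexed by a finite set $C$ of clean values, and its columns by a finite set $O$ of observed values. We write $N=|C|$, and $\|K\|$ for the bit size of the matrix. The channel is **noisy** if some column has two positive entries.

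Up to scaling, $K(c,o)=\pi(c)\rho(o\mid c)$. Here $\pi(c)$ is the prior frequency of $c$, and $\rho(o\mid c)$ is the probability that $c$ is observed as $o$.

**Definition 2 (Index).** The **types** $T_1,\dots,T_t$ of $K$ are the classes of clean values with equal rows. With $m_i=|T_i|$ and $b_i=\lfloor\log_2(1+m_i)\rfloor$, put

$$s(K)=\prod_{i=1}^t(1+m_i),\qquad h(K)=\sum_{i=1}^t b_i .$$

We call $s(K)$ the **index** of $K$.

The index counts the subsets of $C$ up to permutations that preserve types. We have $N<s(K)\le2^N$. Since each $b_i\ge1$, we also have $2^{h(K)}\le s(K)\le4^{h(K)}$.

**Example 3.** If prior and noise depend only on which of $t$ categories a value belongs to, then $s(K)\le(N+1)^t$. With $\log N$ types of equal size, the index is $N^{\Theta(\log N)}$.

A **symmetric channel** has $C=O$, one positive entry on the diagonal and a different positive entry everywhere else. Its index is $2^N$, however rare the errors are. The index is also $2^N$ when all values are erased and their prior frequencies are distinct, although $K$ then has a single column.

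**Definition 4 (Memoryless PUDG).** Fix a finite set $\Phi$ of node expressions. A **memoryless PUDG** over $\Phi$ consists of:

- a channel $K$;
- an observed data-graph $(V,L,D')$ with $D':V\to O$;
- for each node $v$, a function $\lambda_v:\{0,1\}^\Phi\to\mathbb Q_{\ge0}$.

For $D:V\to C$, let $\Phi_D(v)$ be the vector of truth values of $\Phi$ at $v$ in $(V,L,D)$. The weight of $D$ is

$$W(D)=\prod_{v\in V}K(D(v),D'(v))\,\lambda_v(\Phi_D(v)).$$

We assume that some weight is positive. The **posterior** is the normalization of $W$.

This is the Node-Update PUDG of [1] whose prior is proportional to $\prod_v\pi(D(v))\lambda_v(\Phi_D(v))$ and whose realization model applies $\rho$ independently at each node.

The functions $\lambda_v$ express hard constraints, at all nodes or at an origin, and soft constraints that penalize each violating node. A path constraint $\alpha$ is the node constraint $\neg\langle\overline\alpha\rangle$. The statement that $\varphi$ holds everywhere is the node expression $\neg\langle(\epsilon\cup\overline\epsilon)[\neg\varphi]\rangle$. Hence the graph-level soft constraints of [1] are covered as well.

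> **Problem:** Data cleaning
> **Input:** A memoryless PUDG over $\Phi$.
> **Output:** An assignment $D$ of maximum weight.

> **Problem:** PQA
> **Input:** A memoryless PUDG over $\Phi$, and $\psi\in\Phi$.
> **Output:** The posterior probability that $\psi$ holds at every node.

If $K$ is not noisy, only one assignment has positive weight. Both problems then reduce to query evaluation, which is polynomial [17].

We use the following standard translation of MSO, with quantification over nodes and sets of nodes, into tree automata [9, 10]. The required decomposition of an edge-labelled directed graph is computable in polynomial time by [14].

**Fact 5.** *Fix $k$, a finite set $\Lambda$, and MSO sentences $\chi_1,\dots,\chi_p$ about skeletons whose nodes are decorated with elements of $\Lambda$. There are a finite set $Q$ and a map $\mathrm{out}:Q\to\{0,1\}^p$ with the following property. From a skeleton of clique-width at most $k$, one can compute in polynomial time a rooted binary tree with leaf set $V$, maps $\iota_v:\Lambda\to Q$ for its leaves, and maps $\delta_z:Q^2\to Q$ for its inner vertices. For every decoration, evaluating these maps bottom-up and applying $\mathrm{out}$ at the root gives the truth values of $\chi_1,\dots,\chi_p$.*

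Given a decoration, let $q_z$ be the state at the vertex $z$. Let $f_z(q)$ be the output obtained when that state is overwritten with $q$. The pairs $(q_z,f_z)$ are the unique solution of the following equations. At a leaf $v$, the state $q_v$ is $\iota_v$ applied to the decoration of $v$. At the root, $f=\mathrm{out}$. At a vertex $z$ with children $z_1,z_2$,

$$q_z=\delta_z(q_{z_1},q_{z_2}),\qquad f_{z_1}=f_z(\delta_z(\cdot,q_{z_2})),\qquad f_{z_2}=f_z(\delta_z(q_{z_1},\cdot)).\tag{1}$$

Indeed, the states are determined bottom-up, and the functions are then determined top-down. We call this solution the **run** of the decoration.

## 4 Data cleaning

### 4.1 Data cleaning on bounded clique-width

A data comparison at $v$ asks whether the set of nodes carrying *some* value stands in a certain relation to $v$. We first solve a more general problem, in which each node may count such values.

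**Lemma 6.** *Fix $k$, a finite set $\Gamma$, and MSO formulas $\theta_1(x,X),\dots,\theta_p(x,X)$ about $\Gamma$-decorated skeletons. Suppose we are given a skeleton of clique-width at most $k$, a nonempty finite set $C$ partitioned into blocks of sizes $m_1,\dots,m_t$, and tables $\omega_v$ of nonnegative rationals. For $D:V\to C$ and $P:V\to\Gamma$, put*

$$n_j(v)=\#\{c\in C:\theta_j(v,D^{-1}(c))\text{ holds under the decoration }P\},$$

*and give the pair $(D,P)$ the weight*

$$\prod_{v\in V}\omega_v\big(\mathrm{block}(D(v)),\,P(v),\,n_1(v),\dots,n_p(v)\big).$$

*Then the total weight, and a pair of maximum weight, can be computed in time polynomial in the input size and $s=\prod_i(1+m_i)$.*

*Proof.* Apply Fact 5 with $\Lambda=\Gamma\times\{0,1\}^2$. The sentence $\chi_j$ says that $\theta_j(x,X)$ holds for some node $x$ whose last bit is 1, where $X$ is the set of nodes whose first bit is 1. Let $\mathcal S$ be the set of all pairs $(q,f)$ with $q\in Q$ and $f:Q\to\{0,1\}^p$. Its size is constant.

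We follow one run for each value. For each tree vertex $z$ and each map $\sigma:C\to\mathcal S$, written $\sigma(c)=(q_c,f_c)$, we define a number $M_z(\sigma)$. At a leaf,

$$M_v(\sigma)=\sum_{d,\gamma}\omega_v\Big(\mathrm{block}(d),\ \gamma,\ \sum_{c\in C}f_c\big(\iota_v(\gamma,[c=d],1)\big)\Big).$$

Here $[c=d]\in\{0,1\}$, and the outer sum ranges over those $d\in C$ and $\gamma\in\Gamma$ such that $q_c=\iota_v(\gamma,[c=d],0)$ for all $c$. At an inner vertex,

$$M_z(\sigma)=\sum_{\sigma_1,\sigma_2}M_{z_1}(\sigma_1)\,M_{z_2}(\sigma_2),\tag{2}$$

where $\sigma(c),\sigma_1(c),\sigma_2(c)$ must satisfy (1) for every $c$.

Sum $M_{\mathrm{root}}(\sigma)$ over all $\sigma$ such that $f_c=\mathrm{out}$ for every $c$, and expand. There is one term for each choice of $D$, of $P$, and, for every $c$, of a run of the decoration $v\mapsto(P(v),[D(v)=c],0)$. Runs are unique, so each pair $(D,P)$ occurs exactly once.

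In the run for $c$, the vector $f_v(\iota_v(P(v),[D(v)=c],1))$ is the output obtained by setting the last bit of $v$ alone. It therefore lists the truth values of the formulas $\theta_j(v,D^{-1}(c))$. Summing over $c$ gives $(n_1(v),\dots,n_p(v))$. Thus each term is the weight of its pair.

It remains to compress the tables. By induction on the tree, $M_z$ is invariant under permutations of $C$ that preserve the blocks. So $M_z(\sigma)$ depends only on the *histogram* of $\sigma$, which records how many values of each block are sent to each element of $\mathcal S$. There are at most $s^{|\mathcal S|}$ histograms.

To evaluate (2) for a representative $\sigma$, group the pairs $(\sigma_1,\sigma_2)$ by the histogram of $(\sigma,\sigma_1,\sigma_2):C\to\mathcal S^3$. There are at most $s^{|\mathcal S|^3}$ groups. The terms within a group are equal, and their number is a product of multinomial coefficients. The sum at the root is grouped in the same way.

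After clearing denominators, each entry is a sum of at most $(|C||\Gamma|)^{|V|}$ products of at most $|V|$ weights. All numbers therefore have polynomial length.

For the maximum, replace the sums over terms by maxima and omit the multinomial coefficients. To recover a pair, start from a maximizing $\sigma$ at the root. At each inner vertex, choose any $(\sigma_1,\sigma_2)$ in a maximizing group, and at each leaf choose a maximizing $(d,\gamma)$. ∎

**Theorem 7.** *Fix $\Phi$ and $k$. On skeletons of clique-width at most $k$, Data cleaning can be solved, and $\sum_DW(D)$ can be computed, in time polynomial in the input size and $s(K)$.*

*Proof.* Let $\Psi$ be the set of node subexpressions of $\Phi$, and let $\Gamma=\{0,1\}^\Psi$. A decoration $P$ guesses the truth value $P_\psi(v)$ of each $\psi\in\Psi$ at each node.

For a path subexpression $\alpha$, let $\alpha^P$ be the relation obtained by evaluating its tests according to $P$. This relation is MSO-definable in the decorated skeleton, because MSO-definable binary relations are closed under Boolean operations, composition and transitive closure.

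For each $\psi\in\Psi$ other than a test against a constant, define $\theta_\psi(x,X)$ as follows:

- For a Boolean combination, it is the same combination of the bits of $P(x)$.
- For $\langle\alpha\rangle$, it is $\exists y\,\alpha^P(x,y)$.
- For $\langle\alpha=\beta\rangle$, it is $\exists y\in X\,\exists y'\in X\,(\alpha^P(x,y)\wedge\beta^P(x,y'))$.
- For $\langle\alpha\neq\beta\rangle$, it is $\exists y\in X\,\exists y'\notin X\,(\alpha^P(x,y)\wedge\beta^P(x,y'))$.

As blocks, take the types of $K$, refined so that each constant of $\Phi$ that belongs to $C$ is a singleton. This multiplies the index by at most a constant.

Call $v$ *consistent* if its bits for $c^=$ and $c^{\neq}$ agree with $D(v)$, and if for every other $\psi$ we have $P_\psi(v)=1$ exactly when $n_\psi(v)>0$. Consistency depends only on the arguments of $\omega_v$. Give a consistent node the weight $K(D(v),D'(v))\lambda_v(P(v)|_\Phi)$, and give any other node weight zero.

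By induction on subexpressions, for each $D$ exactly one $P$ makes all nodes consistent, namely the one that records the true values of $\Psi$. The weight of this pair is $W(D)$. Lemma 6 completes the proof. ∎

### 4.2 A lower bound for every channel

Let $K$ be any noisy channel, and fix a column $o^*$ with two positive entries. Write $Z_o=\sum_cK(c,o)>0$.

The idea is to store a truth assignment as a set $S\subseteq C$. The number $k_i=|S\cap T_i|$ holds $b_i$ bits. A path will list all of $C$ once for each clause, and equality tests will ensure that every list describes the same set. The difficulty is that no observation need identify a value, or even its type. We first build the path, and then use the weights to force the types.

Let $F$ be a CNF formula with $R\ge1$ clauses over the $h(K)$ variables $x_{i,r}$, where $1\le i\le t$ and $0\le r<b_i$. A vector $(k_1,\dots,k_t)$ with $0\le k_i<2^{b_i}$ represents the assignment that gives $x_{i,r}$ the $r$-th binary digit of $k_i$. For a clause $E$, let $Y(E,i)$ be the set of numbers below $2^{b_i}$ whose digits satisfy a literal of $E$ on a variable $x_{i,r}$. Thus $E$ is satisfied exactly when $k_i\in Y(E,i)$ for some $i$.

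**The path.** The path is divided into nested intervals:

- There is one *segment* for each clause.
- A segment consists of $t$ *groups*. The $i$-th group consists of $m_i$ *slots*, numbered $(i,1),\dots,(i,m_i)$.
- A slot is a nonempty sequence of *units*. Its last unit is the *head*, and the others are *tails*.
- A unit is a *principal cell* followed by $\ell$ *digit cells*.
- A cell consists of four nodes.

Each unit $y$ has an observed value $o_y$ and two natural numbers $w_y(0),w_y(1)<2^\ell$. These parameters and the number of tails will be chosen separately in each reduction. The first node of $y$ is observed as $o_y$, and all its other nodes are observed as $o^*$.

Every edge has the label $\mathsf{next}$, and we abbreviate $\downarrow_{\mathsf{next}}$ to $\downarrow$. An edge also has the label $\mathsf{seg}$, $\mathsf{grp}$, $\mathsf{slot}$ or $\mathsf{unit}$ whenever both its ends lie in the same interval of that kind.

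To *mark* a cell with $\mathsf p$, we add the label $\mathsf p$ to the edge leaving its first node. We write $\mathsf p$ also for the test $\langle\downarrow_{\mathsf p}\rangle$. The marks are:

- $\mathsf{cell}$ on every cell, and $\mathsf{start}$ on the first cell of each segment.
- $\mathsf{head}$ or $\mathsf{tail}$ on each principal cell, according to its unit.
- $\mathsf{digit}$ on each digit cell. For $e\in\{0,1\}$, the marks $\mathsf d_e$ on the digit cells of $y$ spell $w_y(e)$ in binary, least significant digit first.
- In the segment of $E$, the mark $\mathsf{last}$ on the principal cell of the head of $(i,j)$ if $j\in Y(E,i)$, and $\mathsf{zero}$ on that of $(i,1)$ if $0\in Y(E,i)$.

**The expression.** Put

$$\mathit{bit}=\langle{\downarrow}[\langle\epsilon={\downarrow}\rangle]\rangle,\qquad \mathit{bit}'=\langle{\downarrow}{\downarrow}[\langle\epsilon={\downarrow}\rangle]\rangle,$$

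and write $\mathit{bit}^1=\mathit{bit}$ and $\mathit{bit}^0=\neg\mathit{bit}$. Let $\eta$ be the conjunction of the following expressions, for $e\in\{0,1\}$:

1. $\mathsf{cell}\to(\mathit{bit}\leftrightarrow\neg\mathit{bit}')$
2. $(\mathsf{head}\vee\mathsf{tail})\wedge\mathit{bit}^e\to\langle\downarrow_{\mathsf{unit}}^*[\mathsf{digit}\wedge\neg\mathit{bit}\wedge\mathsf d_e\wedge\neg\langle\downarrow_{\mathsf{unit}}^*[\mathsf{digit}\wedge\mathit{bit}\wedge\neg\mathsf d_e]\rangle]\rangle$
3. $\mathsf{tail}\wedge\mathit{bit}\to\langle\epsilon={\downarrow_{\mathsf{slot}}^*}[\mathsf{head}]\rangle$
4. $\mathsf{head}\to\neg\langle\epsilon={\downarrow_{\mathsf{seg}}}{\downarrow_{\mathsf{seg}}^*}[\mathsf{head}]\rangle$
5. $\mathsf{head}\wedge\mathit{bit}^e\to\neg\langle\epsilon={\downarrow^*}[\mathsf{head}\wedge\mathit{bit}^{1-e}]\rangle$
6. $\mathsf{head}\wedge\neg\mathit{bit}\to\neg\langle\downarrow_{\mathsf{grp}}^*[\mathsf{head}\wedge\mathit{bit}]\rangle$
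7. $\mathsf{start}\to\langle\downarrow_{\mathsf{seg}}^*[(\mathsf{last}\wedge\mathit{bit}\wedge\neg\langle{\downarrow_{\mathsf{grp}}}{\downarrow_{\mathsf{grp}}^*}[\mathsf{head}\wedge\mathit{bit}]\rangle)\vee(\mathsf{zero}\wedge\neg\mathit{bit})]\rangle$

Neither $\eta$ nor its set of labels depends on $K$ or $F$. The expression only moves forward, applies the star only to single labels, and mentions no constants.

A **configuration** gives each unit $y$ a value $c_y\in C$ and a bit $e_y$. An assignment $D$ induces a configuration by taking the value and the truth of $\mathit{bit}$ at the first node of each unit. A configuration is **valid** if:

- (V1) every tail with bit 1 has the value of the head of its slot;
- (V2) the heads in each segment have pairwise distinct values;
- (V3) heads with equal values have equal bits;
- (V4) in each group, the bits of the heads form a word $1^k0^{m_i-k}$;
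- (V5) in the segment of $E$, the number $k$ of some group $i$ belongs to $Y(E,i)$.

**Lemma 8.** *Every assignment satisfying $\eta$ at all nodes induces a valid configuration. There are positive numbers $A,A'$, computable in polynomial time from $K$ and the path, with the following property. Fix a valid configuration, and consider the products $\prod_vK(D(v),D'(v))$ over the assignments that induce it and satisfy $\eta$ at all nodes. Their sum is*

$$A\prod_yK(c_y,o_y)\,w_y(e_y).$$

*If every $w_y(e_y)$ is positive, their maximum is $A'\prod_yK(c_y,o_y)$. Otherwise there is no such assignment.*

*Proof.* Conjuncts 3 to 7 state (V1) to (V5), respectively.

Conjunct 1 says that the last three values of a cell have the form $(c,c,c')$ or $(c',c,c)$ with $c\ne c'$. The first form gives the cell bit 1, and the second gives it bit 0. All three nodes are observed as $o^*$, so both forms have the same total weight

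$$\kappa=\sum_{c\ne c'}K(c,o^*)^2K(c',o^*).$$

They also have the same maximum weight. Both numbers are positive because $o^*$ has two positive entries. The other conjuncts depend on these three values only through the bit. The first value of a digit cell is unconstrained.

Conjunct 2 compares the number spelled by the bits of the digit cells of $y$ with $w_y(e_y)$. It asks for a position where the first number has 0 and the second has 1, with no more significant position where the opposite happens. This says that the first number is smaller, so exactly $w_y(e_y)$ bit patterns are allowed.

The claim about sums follows with $A=\kappa^{\#\text{cells}}Z_{o^*}^{\#\text{digit cells}}$. Replacing $\kappa$ and $Z_{o^*}$ by the corresponding maxima gives $A'$. ∎

From now on we always set $w_y(1)=0$ for the head of slot $(i,2^{b_i})$, when that slot exists. This overrides any other prescription. By (V4), it restricts the number $k$ of group $i$ to be below $2^{b_i}$.

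Call a configuration **faithful** if all heads in each $i$-th group have values in $T_i$. Consider a valid faithful configuration with all $w_y(e_y)\ne0$, and let $S$ be the set of values of heads with bit 1. Each segment has $N$ heads, so by (V2) it lists all of $C$. By (V3), its $i$-th group has exactly $k_i=|S\cap T_i|$ heads with bit 1. By (V5), the vector $(k_1,\dots,k_t)$ satisfies $F$.

**Theorem 9.** *Given a noisy channel $K$ and a CNF formula $F$ with $h(K)$ variables, one can construct in polynomial time an observed data-path with the following property. Impose $\eta$ as a hard constraint at every node. If $F$ is satisfiable, then some assignment has positive weight, and a satisfying assignment of $F$ can be read in polynomial time from any assignment of maximum weight.*

*Proof.* Let $\mathrm{rk}(c,o)$ be the number of distinct positive entries of column $o$ that are at most $K(c,o)$. In each segment, index the slots of group $i$ by the elements of $T_i$. Give the slot of $c$ exactly $\mathrm{rk}(c,o)$ units with observed value $o$, for each $o\in O$. The slot is nonempty because the row of $c$ is nonzero.

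Take $\ell=1$. Tails have $w(0)=0$ and $w(1)=1$, and heads have $w(0)=w(1)=1$.

In a valid configuration with all $w_y(e_y)\neq0$, every tail copies its head. Each segment thus determines a permutation $\tau$ of $C$, where the slot of $c$ carries $\tau(c)$. Its contribution to $\prod_yK(c_y,o_y)$ is

$$u(\tau)=\prod_{o\in O}\prod_{c\in C}K(\tau(c),o)^{\mathrm{rk}(c,o)},$$

with $0^0=1$. We claim that $u(\tau)\le u(\mathrm{id})$, with equality exactly when $\tau$ preserves types.

For each column $o$ and each distinct positive entry $a$ of that column, let $U_{o,a}=\{c:K(c,o)\ge a\}$. Then

$$u(\tau)=\prod_{o,a}\ \prod_{c\in\tau(U_{o,a})}K(c,o).\tag{3}$$

Among the sets of its cardinality, $U_{o,a}$ is the unique maximizer of $\prod_cK(c,o)$, and this maximum is positive. Hence $u(\tau)\le u(\mathrm{id})$, with equality exactly when $\tau$ maps every $U_{o,a}$ to itself. That happens exactly when $K(\tau(c),o)=K(c,o)$ for all $c$ and $o$, which proves the claim.

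Suppose that $(k_1,\dots,k_t)$ satisfies $F$. Use the identity in every segment, and give bit 1 to all tails and to the first $k_i$ heads of group $i$. This configuration is valid, and by Lemma 8 it attains the weight $A'u(\mathrm{id})^R>0$. By the claim, no assignment has larger weight, and every assignment of this weight induces a faithful configuration. Its vector $(k_1,\dots,k_t)$ therefore satisfies $F$. ∎

## 5 Probabilistic query answering

**Theorem 10.** *Fix $\Phi$ and $k$. On skeletons of clique-width at most $k$, PQA can be solved exactly in time polynomial in the input size and $s(K)$.*

*Proof.* Compute $\sum_DW(D)$ by Theorem 7. Compute it again after setting each $\lambda_v$ to zero on the vectors in which $\psi$ is false, and divide. ∎

For the lower bound, it is no longer enough that faithful configurations are heaviest. Two rows of $K$ may differ by an exponentially small amount, and polynomially many repetitions would not make the other configurations negligible. We make them cancel exactly.

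**Theorem 11.** *Given a noisy channel $K$ and a CNF formula $F$ with $h(K)$ variables, the number of satisfying assignments of $F$ can be computed in polynomial time with an oracle for PQA. All oracle calls use the channel $K$, the query $\eta$, a data-path, and no constraints (that is, $\lambda_v\equiv1$).*

*Proof.* For arbitrary rational weights $w_y(e)$, define

$$\mathcal Z(w)=\sum_{\text{valid configurations}}\ \prod_yK(c_y,o_y)\,w_y(e_y).$$

We first show that the oracle computes $\mathcal Z(w)$. For natural weights, build the path with $\ell$ large enough to write them in binary. By Lemma 8, the probability of $\eta$ is $A\,\mathcal Z(w)/\prod_vZ_{D'(v)}$, which determines $\mathcal Z(w)$.

For rational weights, multiply all of them by a common denominator. This multiplies $\mathcal Z$ by a known factor. Then replace each negative weight $w$ by $|w|\xi$. The result is a polynomial in $\xi$ whose degree is at most the number of units. Evaluate it at enough natural numbers, interpolate, and substitute $\xi=-1$.

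We now choose the units so that $\mathcal Z(w)$ is the required count.

*Tails.* A slot in group $i$ has one tail for each $i'\ne i$. Choose a column $o$ in which the types $T_i$ and $T_{i'}$ have different entries $a$ and $a'$. The tail has observed value $o$ and weights

$$w(1)=\frac1{a-a'},\qquad w(0)=\frac{-a'}{Z_o\,(a-a')}.$$

Suppose the head has value $c$. The tail occurs only in condition (V1), so we may sum over its value and bit separately. With bit 1 it has value $c$, and with bit 0 its value is free. The sum is

$$K(c,o)\,w(1)+Z_o\,w(0)=\frac{K(c,o)-a'}{a-a'}.$$

This equals 1 for $c\in T_i$ and 0 for $c\in T_{i'}$. The tails of the slot therefore contribute, together, the indicator of $c\in T_i$. So $\mathcal Z(w)$ is a sum over the faithful choices of head values and head bits that satisfy (V2) to (V5).

*Heads.* For the heads of group $i$, use a column in which $T_i$ has a positive entry $a_i$. In the first segment, the head of slot $(i,j)$ has $w(0)=w(1)=1/(a_ij)$. In every later segment it has

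$$w(1)=\frac1{a_i\,j},\qquad w(0)=\frac1{a_i\,(m_i-j+1)}.$$

The factors $a_i$ cancel the entries of $K$.

As shown before Theorem 9, each nonzero term determines a satisfying vector $(k_1,\dots,k_t)$. Fix such a vector. In the first segment, group $i$ can be filled in $m_i!$ ways, each of weight $1/m_i!$. These choices determine $S$.

In a later segment, group $i$ must list $S\cap T_i$ and then $T_i\setminus S$. There are $k_i!\,(m_i-k_i)!$ ways to do so, each of weight $1/(k_i!\,(m_i-k_i)!)$. Hence each satisfying vector contributes exactly 1.

There are $RNt$ units, and all weights have polynomial length, so the reduction runs in polynomial time. ∎

When the rows of $K$ have equal sums, the prior in Theorem 11 is uniform. The theorem therefore covers the case, singled out in [1], in which only the realization model carries information.

**Remark 12 (Approximation).** Let $g$ be the minimum of 2 and all ratios greater than 1 between positive entries of one column. Fix $\varepsilon>0$, and let $n$ be the number of nodes. Then SAT with $h(K)$ variables reduces to approximating either problem within a factor $2^{n^{1-\varepsilon}}$, in time polynomial in $\|K\|$, $|F|$ and $1/(g-1)$.

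To see this, give each slot in the proof of Theorem 9 $\mu$ times as many units with each observed value. By (3), an unfaithful configuration now loses a factor of at least $g^\mu$. At most $(2N)^{RN}$ valid configurations have nonzero weight. So $\mathcal Z(w)\ge u(\mathrm{id})^{\mu R}$ if $F$ is satisfiable, and $\mathcal Z(w)\le(2N)^{RN}g^{-\mu}u(\mathrm{id})^{\mu R}$ otherwise.

Since $n$ is linear in $\mu$, a polynomial $\mu$ gives $g^\mu>(2N)^{RN}4^{n^{1-\varepsilon}}$. An approximate probability then separates the two cases. If $F$ is satisfiable, an approximately optimal cleaning is faithful.

## 6 The dichotomy

An arbitrary class of channels may have very sparse members that cannot be found efficiently. We therefore use a non-uniform form of the Exponential Time Hypothesis [12].

> **(H)** There is $\varepsilon>0$ such that, for all sufficiently large $h$, every Boolean circuit deciding satisfiability of 3-CNF formulas on $h$ variables has size at least $2^{\varepsilon h}$.

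**Theorem 13.** *Let $\mathcal K$ be any class of channels.*

1. *Suppose that $s(K)\le\|K\|^{O(1)}$ for the noisy members of $\mathcal K$. Then, for every fixed $\Phi$ and $k$, Data cleaning and PQA over $\mathcal K$ are solvable in polynomial time on clique-width at most $k$.*

2. *Otherwise, assuming (H), neither problem is solvable in polynomial time over $\mathcal K$, even for $\Phi=\{\eta\}$ on data-paths. More precisely, there is $\delta>0$ with the following property. For any algorithm for either problem and every noisy $K\in\mathcal K$ of sufficiently large index, the algorithm takes at least $s(K)^\delta/\|K\|$ steps on some data-path with $\|K\|^{O(1)}$ nodes.*

3. *Suppose that a noisy $K\in\mathcal K$ with $h(K)\ge j$ can be computed in time polynomial in $j$. Then, without assuming (H), Data cleaning is NP-hard and PQA is #P-hard under Turing reductions, for $\Phi=\{\eta\}$ on data-paths.*

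*Proof.* Part 1 follows from Theorems 7 and 10, together with the observation on channels that are not noisy. Part 3 follows from Theorems 9 and 11 after padding $F$ with unused variables. For Data cleaning, we stop the algorithm at its time bound and verify the Boolean assignment that it yields.

For part 2, fix a noisy $K$ and put $h=h(K)\le\|K\|$. A 3-CNF formula on $h$ variables has $O(h^3)$ distinct clauses, so both reductions produce paths with $\|K\|^{O(1)}$ nodes.

Suppose an algorithm takes at most $T$ steps on paths of this size. Hard-wiring $K$ into the reduction gives a circuit of size $(T\|K\|)^{O(1)}$ for satisfiability on $h$ variables. For large $h$, hypothesis (H) bounds this size from below by $2^{\varepsilon h}\ge s(K)^{\varepsilon/2}$. Hence $T\|K\|\ge s(K)^\delta$ for a constant $\delta>0$. If $s(K)$ is not polynomially bounded in $\|K\|$, then neither is $T$. ∎

Consider again Example 3. A bounded number of categories is tractable. Symmetric channels are NP-hard and #P-hard for every fixed positive rational error probability below $1/2$. So is erasure under a prior with $\pi(c)$ proportional to $1/c$ on $\{1,\dots,N\}$. With $\log N$ types of equal size and $\|K\|=N^{O(1)}$, both problems are quasi-polynomial and, under (H), not polynomial.

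## 7 Further tractable PUDGs

The dependence on the index is caused by a single operator.

**Theorem 14.** *Fix $k$ and a set $\Phi$ with no subexpression of the form $\langle\alpha=\beta\rangle$. On clique-width at most $k$, Data cleaning and PQA are solvable in polynomial time for all channels.*

*Proof.* To evaluate $\langle\alpha\neq\beta\rangle$, it suffices to know whether each side reaches no value, exactly one value (and which), or several. This information can be propagated with polynomially many states. The details are in the Appendix. ∎

This fragment includes constraints $\neg\langle\alpha\neq\beta\rangle$, which require the values reached along two paths to agree.

Next, *Isomorphic-repair* asks whether the values of a data-graph can be reassigned so that an expression holds, at all nodes or at an origin. It is NP-complete for a fixed positive expression on general graphs [1].

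**Corollary 15.** *For every fixed Reg-GXPath expression, Isomorphic-repair is solvable in polynomial time on bounded clique-width, whether the domain of values is finite or infinite.*

*Proof.* Renaming values injectively while fixing the constants of the expression does not affect its truth. So we may let $C$ consist of these constants and $|V|$ other values, or all other values if there are fewer. Take a single column of ones as the channel, with index $1+|C|$. Theorem 7 decides whether the total weight is positive. ∎

Lemma 6 also allows uncertain edges, and it handles symmetric channels when the observed values respect the structure of the graph.

**Corollary 16.** *Fix $\Phi$.*

1. *Suppose the observed skeleton has bounded treewidth. Let each pair with $L(v,w)\ne\emptyset$ choose its clean label set from $\mathcal P(\Sigma_e)$, contributing a given weight to $W$, while all other pairs remain without edges. Then both problems are still solvable in time polynomial in the input size and $s(K)$.*

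2. *Let $G^+$ be the skeleton extended with one new node for each observed value, and with a freshly labelled edge from each old node to the node of its observed value. If $G^+$ has bounded clique-width, both problems are solvable in polynomial time for symmetric channels.*

*Proof.* In both parts, we restrict the formulas in the proof of Theorem 7 to the old nodes.

For part 1, subdivide each adjacent pair by a new node. The treewidth remains bounded. Require the new nodes, and only those, to take a dummy value that forms its own block. The decoration of a new node is the clean label set of its pair, with the corresponding weight. The clean edges are MSO-definable from this decoration, so Lemma 6 applies.

For part 2, take each constant of $\Phi$ in $C$ as a block, and put all other values in one block. Require the new node for $o$ to take a value in the block of $o$, different from the values of all other new nodes. Give an old node the diagonal entry of $K$ if it shares the value of its new neighbor, and the off-diagonal entry otherwise. These conditions are expressible by further formulas $\theta(x,X)$, and the product of block sizes in Lemma 6 is $O(N)$.

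Every permitted assignment to the new nodes is carried by a block-preserving permutation to the one in which the node for $o$ has value $o$. Such permutations preserve weights. The computed sum is therefore the desired sum times a known falling factorial. Applying the permutation to an optimal assignment gives a most likely clean graph. ∎

Part 1 covers independent edge noise in the Update PUDGs of [1], and in their Superset PUDGs without node additions.

Lemma 6 also applies outside databases. Let $\theta(x,X)$ say that $X$ contains exactly one vertex of the closed neighborhood of $x$. The lemma then counts conflict-free colorings in polynomial time on bounded clique-width, with the number of colors given in unary as part of the input. The fixed-parameter algorithm of [5] takes this number as an additional parameter.

## 8 Conclusions and future work

We determined which memoryless node-noise models allow efficient cleaning and querying of data-trees. The index gives an upper bound for all fixed Reg-GXPath expressions on bounded clique-width. Under (H), it gives a lower bound on paths that matches for every noisy channel, up to a constant in the exponent and factors polynomial in the input size.

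Several questions remain. Our lower bound uses one particular expression, and other expressions with equality tests can be easier. A classification of individual expressions is open. The exponent of our algorithm depends on the expression and the width, and we have not tried to optimize it. Approximation is unresolved when distinct entries of a column are exponentially close. Finally, our methods do not cover Subset PUDGs, where the clean graph can have large width even if the observed graph is a path.

## References

[1] S. Abriola, S. Cifuentes, M. V. Martínez, N. Pardal, E. Pin. An epistemic approach to model uncertainty in data-graphs. arXiv:2109.14112.

[2] A. Amarilli, P. Bourhis, P. Senellart. Provenance circuits for trees and treelike instances. ICALP 2015.

[3] M. Arenas, P. Barceló, M. Monet. Counting problems over incomplete databases. PODS 2020.

[4] A. Barvinok. Two algorithmic results for the traveling salesman problem. *Mathematics of Operations Research* 21, 1996.

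[5] S. Bhyravarapu, T. A. Hartmann, H. P. Hoang, S. Kalyanasundaram, I. V. Reddy. Conflict-free coloring: graphs of bounded clique width and intersection graphs. arXiv:2105.08693.

[6] M. Bojańczyk, S. Lasota. An extension of data automata that captures XPath. *Logical Methods in Computer Science* 8(1), 2012.

[7] M. Bojańczyk, P. Parys. XPath evaluation in linear time. *Journal of the ACM* 58(4), 2011.

[8] S. Cohen, B. Kimelfeld, Y. Sagiv. Running tree automata on probabilistic XML. PODS 2009.

[9] B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic.* Cambridge University Press, 2012.

[10] B. Courcelle, J. A. Makowsky, U. Rotics. Linear time solvable optimization problems on graphs of bounded clique-width. *Theory of Computing Systems* 33, 2000.

[11] C. De Sa, I. F. Ilyas, B. Kimelfeld, C. Ré, T. Rekatsinas. A formal framework for probabilistic unclean databases. ICDT 2019.

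[12] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62, 2001.

[13] L. Jaffke, P. T. Lima, D. Lokshtanov. b-Coloring parameterized by clique-width. arXiv:2003.04254.

[14] M. M. Kanté, M. Rao. The rank-width of edge-coloured graphs. *Theory of Computing Systems* 52, 2013.

[15] E. Kharlamov, W. Nutt, P. Senellart. Value joins are expensive over (probabilistic) XML. LID 2011.

[16] V. Kůla, Q. Kuang, Y. Wang, Y. Wang, O. Kuželka. Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174.

[17] L. Libkin, W. Martens, D. Vrgoč. Querying graphs with data. *Journal of the ACM* 63(2), 2016.

[18] M. Niepert, G. Van den Broeck. Tractability through exchangeability: a new perspective on efficient probabilistic inference. AAAI 2014.

[19] M. Rao. MSOL partitioning problems on graphs of bounded treewidth and clique-width. *Theoretical Computer Science* 377, 2007.

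[20] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 1951.

[21] E. Wanke. k-NLC graphs and polynomial algorithms. *Discrete Applied Mathematics* 54, 1994.

## Appendix

*Proof of Theorem 14.* The *summary* of a set of values is $\bot$ if the set is empty, $c$ if it equals $\{c\}$, and $\top$ otherwise. The summary of a union depends only on the summaries of its parts. We write $\sqcup$ for this operation.

Use $\Gamma$, $P$ and $\alpha^P$ as in the proof of Theorem 7. Call the summary of $\{D(y):\alpha^P(v,y)\}$ the *summary of $\alpha$ at $v$*. The test $\langle\alpha\rangle$ holds when this summary is not $\bot$. The test $\langle\alpha\neq\beta\rangle$ holds when neither summary is $\bot$ and the two are not the same element of $C$. Thus the consistency and weight of $v$ depend only on $D(v)$, $P(v)$ and the summaries at $v$.

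Apply Fact 5 with $\Lambda=\Gamma\times\{0,1\}^2$, where the two bits mark a source and a target. For each path subexpression $\alpha$, take the sentence saying that $\alpha^P$ relates a source to a target. Given $D$ and $P$, let $(q_z,f_z)$ be the run with no marks. Define also:

- $I_z(q)$, the summary of the values of those leaves $y$ below $z$ for which marking $y$ as the target produces the state $q$ at $z$;
- $J_z(q,\alpha)$, the summary of the values of those leaves $y$ not below $z$ for which marking $y$ as the target, and overwriting the state at $z$ with $q$, makes the output bit of $\alpha$ equal to 1.

At a leaf, $I_v(q)=D(v)$ if $q=\iota_v(P(v),0,1)$, and $I_v(q)=\bot$ otherwise. At the root, $J\equiv\bot$. At an inner vertex, distinguishing where the target lies gives

$$I_z(q)=\bigsqcup_{q':\,\delta_z(q',q_{z_2})=q}I_{z_1}(q')\ \sqcup\bigsqcup_{q':\,\delta_z(q_{z_1},q')=q}I_{z_2}(q'),$$

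$$J_{z_1}(q,\alpha)=J_z(\delta_z(q,q_{z_2}),\alpha)\ \sqcup\bigsqcup_{q':\,f_z(\delta_z(q,q'))_\alpha=1}I_{z_2}(q'),$$

and the symmetric equation for $J_{z_2}$. Together with the equations for the run, these have exactly one solution for each $(D,P)$. The components $q$ and $I$ are determined bottom-up, and then $f$ and $J$ are determined top-down.

The summary of $\alpha$ at $v$ is $J_v(\iota_v(P(v),1,0),\alpha)$, joined with $D(v)$ when $f_v(\iota_v(P(v),1,1))_\alpha=1$. So the weight of $v$ is determined by $D(v)$, $P(v)$ and the tuple $(q_v,f_v,I_v,J_v)$.

There are $(N+2)^{O(1)}$ possible tuples. Keep one table entry for each tree vertex and tuple. At a leaf, sum the weights over the compatible choices of $D(v)$ and $P(v)$. At an inner vertex, sum the products of the children's entries over the pairs of tuples that satisfy the equations. At the root, sum over the tuples with $f=\mathrm{out}$ and $J\equiv\bot$.

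Each pair $(D,P)$ contributes exactly once, and only the true decoration of $D$ can have nonzero weight. The result is $\sum_DW(D)$, computed in polynomial time. PQA follows as in Theorem 10. Replacing sums by maxima and tracing back solves Data cleaning. ∎
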